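# Polar Preconditioners: a Class of Positive Definite Approximate Inverses with Two-Sided Eigenvalue Bounds, for Large Indefinite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric, nonsingular and possibly indefinite. Suppose its action is known on an $h$-dimensional subspace, not necessarily a Krylov subspace, on which the projected matrix is nonsingular. From these data we build a positive definite matrix $M$ such that $MA$ has $h$ eigenvalues equal to $\pm\theta$, for a prescribed $\theta>0$, while the moduli of all the others lie between the extreme singular values of $A$. More strongly, these moduli, together with $h$ computable numbers, are log-majorized by the singular values of $A$.

On Lanczos data, $M$ has the storage and application cost of the AINV$\mathcal K$ preconditioners of Fasano and Roma. Their theorem guarantees in general $h-2$ such eigenvalues, and we show that AINV$\mathcal K$ with identity scaling can spread the spectrum without bound. Among positive definite preconditioners depending on the same data, the number $h$ is optimal, and a sharp form of our bounds characterizes our class. As an application, we show that on a sequence of systems with a fixed matrix, with residuals measured in the preconditioned norm, MINRES needs to pay for outlying eigenvalues only once. All results assume exact arithmetic.

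**Keywords:** Preconditioners, indefinite linear systems, Krylov-subspace methods, polar decomposition, log-majorization.

## 1 Introduction

We consider the linear system
$$Ax=b,\qquad A=A^T\in\mathbb R^{n\times n},$$
where $A$ is nonsingular, possibly indefinite, and available only through matrix-vector products. When several such systems must be solved, the products already computed can be turned into a preconditioner $M$. This matrix should be positive definite, so that MINRES [14] applies. It should move as many eigenvalues as possible to prescribed points. It should also leave the other eigenvalues no worse placed, which in the indefinite case means that they must neither grow nor approach zero.

Fasano and Roma [6] introduced the positive definite class AINV$\mathcal K$, built from $h$ steps of a Krylov-subspace method. Their Theorem 3.3 places at least $h-2$ eigenvalues at $\pm1/\delta^2$, where $\delta$ is a parameter. The count is $h-1$ if the last pivot of the projected matrix is $1\times1$, and $h$ for a special parameter value when $A\succ0$. The other eigenvalues are enclosed in an interval, up to an unspecified $O(\cdot)$ term, and for indefinite $A$ this interval contains zero. Their separate condition number estimate contains a factor which depends on the projected matrix. The class was developed in [7] for positive definite systems, and in [1], where clustering and a conditional form of nonexpansion are obtained for indefinite systems.

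The Limited Memory Preconditioners (*LMP*) of Gratton, Sartenaer and Tshimanga [11] meet all three requirements on any subspace, provided that $A\succ0$. Gratton, Mercier, Tardieu and Vasseur [10] extended them to indefinite matrices. The resulting preconditioner is in general indefinite, and the interlacing result of [10] requires the vectors to be first projected onto the positive and negative invariant subspaces of $A$.

More recently, Balabanov et al. [4] bounded preconditioned spectra by the error of projecting $A$ onto the span of the known products. For indefinite systems their G-RandRAND preconditioner is positive definite and satisfies singular value bounds of this kind up to constant factors. It is not designed to place eigenvalues at prescribed points.

In this paper we meet all three requirements for indefinite matrices, with no loss factor and no additional products. We use the absolute value of the projected matrix, as in [6, 9], and the oblique projector $\Pi$ of [11]. The new ingredient is to replace the term $\Pi\Pi^T$ of *LMP* by its square root, the symmetric polar factor of $\Pi$. Whenever the projected matrix is nonsingular, we obtain the following.

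- All $h$ directions yield eigenvalues $\pm\theta$, and the moduli of the other eigenvalues lie between the extreme singular values of $A$ (Theorems 3.1 and 3.3).
- Every convex measure of the logarithmic distance of the spectrum from $\pm\theta$ decreases by at least an amount computable from the data (Theorem 3.3).
- For the given data, the count and the bounds are optimal in a worst-case sense, and the bounds characterize the class (Theorem 4.1).

The paper is organized in the following way. Section 2 states the assumption, and Section 3 defines the class and proves its spectral properties. Section 4 treats optimality and cost. Section 5 compares the class with AINV$\mathcal K$ and *LMP*, and Section 6 applies it to sequences of systems. Section 7 concludes, and an Appendix collects the remaining proofs.

As for notation, $\sigma_1\ge\dots\ge\sigma_n>0$ are the singular values of $A$, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$-th unit vector and $\kappa(X)=\|X\|\|X^{-1}\|$. We write
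$$\chi(X)=\frac{\max_j|\lambda_j(X)|}{\min_j|\lambda_j(X)|}.$$
For $M\succ0$ we have $\chi(MA)=\kappa(M^{1/2}AM^{1/2})$, which is the quantity in the standard convergence bound for preconditioned MINRES.

## 2 Preliminaries

### 2.1 The information we use

**Assumption 2.1 [Data]** *The matrix $A$ is symmetric and nonsingular. For some $1\le h\le n-1$, we know $R\in\mathbb R^{n\times h}$ with $R^TR=I_h$, and $Y=AR$. The matrix $T=R^TAR$ is nonsingular.*

We set
$$m=n-h,\qquad E=Y-RT,\qquad \rho=\|E\|,\qquad r=\operatorname{rank}E,$$
and denote by $s_1\ge\dots\ge s_h$ the singular values of $Y$. They are computable and belong to $[\sigma_n,\sigma_1]$.

**Remark 2.1** In the setting of [6], which we call *Lanczos data*, $T$ is tridiagonal and
$$AR=RT+\rho_{h+1}u_{h+1}e_h^T,\qquad R^Tu_{h+1}=0,\quad\|u_{h+1}\|=1. \tag{2.1}$$
Then $r\le1$ and $\rho=|\rho_{h+1}|$. Assumption 2.1 also admits block Krylov bases, approximate eigenvectors of any accuracy, and random vectors. If $T\neq0$ is singular, it is restored by keeping only the Ritz vectors with nonzero Ritz value. Theorem 4.1 shows that nothing is lost in the eigenvalue count by doing so.

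A *modulus* of $T$ is a matrix $|T|\succ0$ such that
$$J=|T|^{-1}T\quad\text{satisfies}\quad J^2=I_h .$$
Both choices in [6] are moduli: the *spectral modulus* $(T^2)^{1/2}$, and $L(D^2)^{1/2}L^T$ when $T=LDL^T$.

We use Weyl's majorant theorem [15] in the following form. If $X$ is square and nonsingular, and $\varphi:\mathbb R\to\mathbb R$ is convex, then
$$\sum_j\varphi\big(\ln|\lambda_j(X)|\big)\le\sum_j\varphi\big(\ln\sigma_j(X)\big). \tag{2.2}$$
When such an inequality holds for all convex $\varphi$, the first list of positive numbers is said to be *log-majorized* by the second.

## 3 The class of polar preconditioners: basic spectral properties

Under Assumption 2.1, for $\theta>0$ and any modulus $|T|$, we define
$$\Pi=I_n-RT^{-1}Y^T,\qquad M\stackrel{\rm def}{=}(\Pi\Pi^T)^{1/2}+\theta R|T|^{-1}R^T. \tag{3.1}$$
The parameter $\theta$ corresponds to $1/\delta^2$ in [6]. A first-level preconditioner $DD^T\succ0$ can be included by building $M$ for $D^TAD$ and using $DMD^T$.

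**Theorem 3.1 [Basic Properties]** *Let Assumption 2.1 hold and let $M$ be given by (3.1). Then:*

*a) $M$ is symmetric and positive definite;*

*b) $MAR=\theta RJ$. Hence $MA$ has $h$ eigenvalues in $\{-\theta,+\theta\}$, with the same signs as the eigenvalues of $T$;*

*c) with the spectral modulus, $MA$ has at least $h-2r$ singular values equal to $\theta$, and at least $h-r$ if $T$ is definite;*

*d) on Lanczos data, with $p=u_{h+1}-\rho_{h+1}RT^{-1}e_h$,*
$$M=I_n-RR^T-u_{h+1}u_{h+1}^T+\theta R|T|^{-1}R^T+\frac{pp^T}{\|p\|}. \tag{3.2}$$

**Proof:** This is given in the Appendix. □

### 3.1 The remaining eigenvalues

Let the columns of $Z\in\mathbb R^{n\times m}$ be an orthonormal basis of $\ker Y^T$. The next lemma explains the square root in (3.1): on $\ker Y^T$, the matrices $MA$ and $A$ differ only by an isometry.

**Lemma 3.2** *Under Assumption 2.1, $N=[R\mid Z]$ is nonsingular. There exist $V$ and $G$, depending only on $R$ and $Z$, such that $[R\mid V]$ is orthogonal and*
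$$Z=VG+RC,\qquad C=R^TZ,\qquad 0\prec G\preceq I_m. \tag{3.3}$$
*With $B=Z^TAZ$ and $F=G^{-1}B$, we have*
$$\Pi\Pi^T=ZG^{-2}Z^T,\qquad M=N\operatorname{diag}(\theta|T|^{-1},G^{-1})N^T,\qquad N^TAN=\operatorname{diag}(T,B), \tag{3.4}$$
$$AZ=VF,\qquad MAN=N\operatorname{diag}(\theta J,F). \tag{3.5}$$

**Proof:** If $Rx+Zy=0$, multiplication by $Y^T$ gives $Tx=0$, so that $x=0$ and $y=0$. Thus $N$ is nonsingular and $(I_n-RR^T)Z$ has rank $m$. Let $VG$ be the polar decomposition of the latter matrix, with $V^TV=I_m$ and $G\succ0$. Then $R^TV=0$ and $G^2=I_m-C^TC\preceq I_m$. This gives (3.3), and also $V^TZ=G$.

Both $\Pi$ and $ZG^{-1}V^T$ map $R$ to $0$ and $Z$ to $Z$, so they coincide. Therefore $\Pi\Pi^T=ZG^{-2}Z^T$, whose square root is $ZG^{-1}Z^T$. Together with $R^TAZ=Y^TZ=0$, this proves (3.4).

Since $R^TAZ=0$, we have $AZ=V(V^TAZ)$. Multiplying by $Z^T$ gives $B=GV^TAZ$, so $V^TAZ=F$ and $AZ=VF$. The last identity follows from (3.4). □

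By (3.5), the eigenvalues of $MA$ not accounted for in Theorem 3.1 *b)* are those of $F$. They are real, since $F$ is similar to $G^{-1/2}BG^{-1/2}$. We denote them by $\mu_1,\dots,\mu_m$, with $|\mu_1|\ge\dots\ge|\mu_m|$. We also write $\tau_1\ge\dots\ge\tau_m$ for the singular values of $AZ$, and $P_Y$ for the orthogonal projector onto the range of $Y$. The following is our main result.

**Theorem 3.3 [Nonexpansion and Log-Majorization]** *Let Assumption 2.1 hold and let $M$ be given by (3.1). Then:*

*i) for $j=1,\dots,m$,*
$$\sigma_n\ \le\ \frac1{\|(I_n-RR^T)A^{-1}\|}=\tau_m\ \le\ |\mu_j|\ \le\ \tau_1=\|(I_n-P_Y)A\|\ \le\ \sigma_1 . \tag{3.6}$$
*In particular, if $\theta\in[\sigma_n,\sigma_1]$, for instance if $\theta$ is one of the $s_j$, then*
$$\chi(MA)\le\frac{\max\{\theta,\tau_1\}}{\min\{\theta,\tau_m\}}\le\kappa(A);$$

*ii) the list $(s_1,\dots,s_h,|\mu_1|,\dots,|\mu_m|)$ is log-majorized by $(\sigma_1,\dots,\sigma_n)$. Hence, for every convex $\varphi$ with $\varphi(\ln\theta)=0$,*
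$$\sum_{j=1}^n\varphi\big(\ln|\lambda_j(MA)|\big)\ \le\ \sum_{j=1}^n\varphi\big(\ln|\lambda_j(A)|\big)-\sum_{j=1}^h\varphi(\ln s_j); \tag{3.7}$$

*iii) with $\omega=\min\{\rho,\rho^2/s_h\}$,*
$$\min\{0,\lambda_{\min}(A)\}-\omega\ \le\ \mu_j\ \le\ \max\{0,\lambda_{\max}(A)\}+\omega ;$$

*iv) if $A\succ0$, then $\sigma_{j+h}\le\mu_j\le\sigma_j$ for $j=1,\dots,m$.*

**Proof:** We begin with *i)*. Since $AZ=VF$ and $V$ has orthonormal columns, $F$ is nonsingular with singular values $\tau_1,\dots,\tau_m$. The moduli of its eigenvalues therefore lie in $[\tau_m,\tau_1]$. From $ZZ^T=I_n-P_Y$ we get
$$\tau_1=\|AZ\|=\|(I_n-P_Y)A\|\le\sigma_1 .$$
From $A^{-1}V=ZF^{-1}$ and $VV^T=I_n-RR^T$ we get
$$\tau_m^{-1}=\|F^{-1}\|=\|A^{-1}V\|=\|(I_n-RR^T)A^{-1}\|\le\sigma_n^{-1}.$$

For *ii)*, let $Q=Y(Y^TY)^{-1/2}$, so that $[Q\mid Z]$ is orthogonal. Then
$$[Q\mid Z]^TA\,[R\mid V]=\begin{pmatrix}(Y^TY)^{1/2}&Q^TAV\\0&F^T\end{pmatrix}.$$
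Take singular value decompositions of the two diagonal blocks. Multiplying on both sides by the corresponding block diagonal orthogonal matrices, we obtain an upper triangular matrix with diagonal $(s_1,\dots,s_h,\tau_1,\dots,\tau_m)$ and singular values $\sigma_1,\dots,\sigma_n$. Applying (2.2) first to $F$ and then to this triangular matrix gives, for every convex $\varphi$,
$$\sum_{j=1}^h\varphi(\ln s_j)+\sum_{j=1}^m\varphi(\ln|\mu_j|)\le\sum_{j=1}^h\varphi(\ln s_j)+\sum_{j=1}^m\varphi(\ln\tau_j)\le\sum_{j=1}^n\varphi(\ln\sigma_j).$$
The other $h$ eigenvalues of $MA$ have modulus $\theta$, so (3.7) follows.

For *iii)*, relation (3.3) and $V^TAR=V^TE$ give $F=V^TAZ=(V^TAV)G+V^TEC$. Hence
$$G^{-1/2}BG^{-1/2}=G^{1/2}(V^TAV)G^{1/2}+G^{1/2}(V^TEC)G^{-1/2}. \tag{3.8}$$
The left-hand side and the first term on the right are symmetric, so the last term is symmetric too. Its norm thus equals its spectral radius, which by similarity is at most $\|V^TEC\|\le\rho\|C\|$.

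Clearly $\|C\|\le1$. Moreover, the matrix $X=R^TQ$ is square, with
$$CC^T=I_h-XX^T,\qquad (V^TQ)^T(V^TQ)=I_h-X^TX .$$
These two matrices have the same eigenvalues, so
$$\|C\|=\|V^TQ\|=\|V^TE(Y^TY)^{-1/2}\|\le\rho/s_h .$$
The last term of (3.8) therefore has norm at most $\omega$. Since $\|VG^{1/2}\|\le1$, the Rayleigh quotients of the first term lie between $\min\{0,\lambda_{\min}(A)\}$ and $\max\{0,\lambda_{\max}(A)\}$. This proves *iii)*.

For *iv)*, we have $B\succ0$ and $G^2\preceq G\preceq I_m$. With eigenvalues in decreasing order, the Courant–Fischer theorem gives
$$\lambda_j(B)\le\mu_j\le\lambda_j(G^{-2}B). \tag{3.9}$$
Now $V^TA^{-1}V=GF^{-1}=GB^{-1}G$, so $G^{-2}B$ is similar to $(V^TA^{-1}V)^{-1}$. Cauchy interlacing for $Z^TAZ$ and $V^TA^{-1}V$ yields $\lambda_j(B)\ge\sigma_{j+h}$ and $\lambda_j(G^{-2}B)\le\sigma_j$. □

On Lanczos data, Theorem 3.1 *b)* raises the counts $h-2$ and $h-1$ of [6, Theorem 3.3] to $h$. Item *iii)* replaces the term $O([\rho_{h+1}^2+\rho_{h+2}^2]^{1/2})$ of that theorem by the explicit quantity $\omega$, which is of second order in $\rho_{h+1}$. The lower bound in *i)* and the whole of *ii)* have no counterpart there. None of these bounds deteriorates as $T$ approaches singularity.

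**Remark 3.1** Any estimate of the projection error now bounds the preconditioned spectrum. For example, let $R$ span the range of a standard Gaussian matrix $\Omega\in\mathbb R^{n\times h}$, where $h=k+q\le n-1$ and $k,q\ge2$. Assumption 2.1 holds almost surely, because $\det(\Omega^TA\Omega)$ is a nonzero polynomial in $\Omega$. By (3.6), $|\mu_m|\ge\sigma_n$ and
$$\mathbb E\,|\mu_1|\le\mathbb E\,\|(I_n-P_Y)A\|\le\Big(1+\sqrt{\tfrac{k}{q-1}}\Big)\sigma_{k+1}+\frac{\mathrm e\sqrt h}{q}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2},$$
where the last inequality is Theorem 10.6 of [12].

## 4 Optimality and cost of the class

A preconditioner which depends only on $R$ and $Y$ cannot distinguish among the matrices in
$$\mathcal A=\{\tilde A=\tilde A^T:\ \tilde A\text{ nonsingular},\ \tilde AR=Y\}.$$
For $0<\alpha\le\beta$, let $\mathcal A[\alpha,\beta]$ be the set of $\tilde A\in\mathcal A$ such that the singular values of $\tilde AZ$ lie in $[\alpha,\beta]$. The following statements hold for each data set, and the competitor $P$ need not have any low-rank structure.

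**Theorem 4.1 [Optimality – Uniqueness]** *Let Assumption 2.1 hold, let $\theta>0$, and let $P\succ0$ be of order $n$.*

*a) For some $\tilde A\in\mathcal A$, the matrix $P\tilde A$ has at most $\operatorname{rank}T$ eigenvalues in $\{-\theta,+\theta\}$. This item also holds if $T$ is singular.*

*b) If $m\ge2$, then $\max_{\tilde A\in\mathcal A[\alpha,\beta]}\chi(P\tilde A)\ge\beta/\alpha$. Equality holds when $P$ is given by (3.1) with $\theta\in[\alpha,\beta]$.*

*c) The eigenvalues of $P\tilde A$ have moduli in $[\alpha,\beta]$, for all $0<\alpha\le\theta\le\beta$ and all $\tilde A\in\mathcal A[\alpha,\beta]$, if and only if $P$ is given by (3.1) for some modulus of $T$.*

**Proof:** For *a)*, let $\tilde A_t=A+t(I_n-RR^T)$, which belongs to $\mathcal A$ for all but finitely many $t$. Work in an orthonormal basis which extends $R$, and divide the last $m$ rows by $t$. As $t\to\infty$,
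$$t^{-m}\det(\tilde A_t-\lambda P^{-1})\longrightarrow\det(T-\lambda R^TP^{-1}R)$$
coefficientwise in $\lambda$. The limit has degree $h$ and exactly $\operatorname{rank}T$ nonzero roots, counted with multiplicity. Hurwitz's theorem, applied on small discs around $\pm\theta$, gives the claim for large $t$.

For the other items, rotate the columns of $Z$ so that $G$ is diagonal, and set $\hat N=[R\mid ZG^{-1/2}]$. For nonzero $t_1,\dots,t_m$ define
$$\Delta=\operatorname{diag}(T,t_1,\dots,t_m),\qquad \tilde A=\hat N^{-T}\Delta\hat N^{-1}.$$
Then $\hat N^T\tilde AR=\hat N^TY$, so $\tilde A\in\mathcal A$. Also $G^{-1}Z^T\tilde AZ=\operatorname{diag}(t_1,\dots,t_m)$, so by Lemma 3.2 the singular values of $\tilde AZ$ are the $|t_j|$. Finally, $P\tilde A$ is similar to $X\Delta$, where $X=\hat N^{-1}P\hat N^{-T}\succ0$.

For *b)*, let $X'=X^{-1}$. Since $X_{jj}X'_{jj}\ge1$ for every $j$, we can label $\{k,l\}=\{h+1,h+2\}$ so that $X_{kk}X'_{ll}\ge1$. Choose $\Delta_{kk}=\xi\beta$ and $\Delta_{ll}=\zeta\alpha$, with signs $\xi,\zeta$ to be determined, and let the other $t_j$ equal $\alpha$. The Rayleigh quotients of $X^{1/2}\Delta X^{1/2}$ at $X^{1/2}e_k$, and of its inverse at $X^{-1/2}e_l$, give
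$$\chi(X\Delta)\ge\frac{|(X\Delta X)_{kk}|}{X_{kk}}\cdot\frac{|(X'\Delta^{-1}X')_{ll}|}{X'_{ll}}=\frac{|\xi\beta X_{kk}^2+f(\zeta)|}{X_{kk}}\cdot\frac{|\zeta\alpha^{-1}(X'_{ll})^2+g(\xi)|}{X'_{ll}} .$$
Here $f(\zeta)=f_0+\zeta\alpha X_{kl}^2$ and $g(\xi)=g_0+\xi\beta^{-1}(X'_{kl})^2$, with $f_0,g_0$ independent of the signs.

Both $f$ and $g$ are nondecreasing. With $\operatorname{sgn}0=1$, the map $\zeta\mapsto\operatorname{sgn}g(\operatorname{sgn}f(\zeta))$ is a nondecreasing map of $\{-1,1\}$ into itself, so it has a fixed point $\zeta$. Take $\xi=\operatorname{sgn}f(\zeta)$. Then neither numerator has cancellation, and
$$\chi(X\Delta)\ge(\beta/\alpha)X_{kk}X'_{ll}\ge\beta/\alpha .$$
The equality statement follows from (3.6).

For *c)*, sufficiency again follows from (3.6). For necessity, take $\alpha=\beta=\theta$ and $\Delta_\pm=\operatorname{diag}(T,\pm\theta I_m)$. Both matrices $X\Delta_\pm$ are diagonalizable with eigenvalues in $\{-\theta,+\theta\}$, so their squares equal $\theta^2I_n$. That is,
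$$\Delta_+X\Delta_+=\theta^2X^{-1}=\Delta_-X\Delta_- .$$
Partition $X$ into blocks of orders $h$ and $m$. The off-diagonal blocks give $TX_{12}=-TX_{12}$, so $X_{12}=0$. The diagonal blocks then give $X_{22}^2=I_m$ and $(X_{11}T)^2=\theta^2I_h$. Thus $X_{22}=I_m$ and $\theta X_{11}^{-1}$ is a modulus of $T$. By (3.4), $P=\hat NX\hat N^T$ has the form (3.1). □

### 4.1 Storage and arithmetic

No square root of order $n$ is needed. Let $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the range of $E$. By (A.1) in the Appendix,
$$M=I_n+[R\mid U](K-I_{h+r})[R\mid U]^T, \tag{4.1}$$
where
$$K=\begin{pmatrix}\theta|T|^{-1}&0\\0&0\end{pmatrix}+\hat W(\hat W^T\hat W)^{-1/2}\hat W^T,\qquad \hat W=\begin{pmatrix}-T^{-1}E^TU\\I_r\end{pmatrix}.$$
Replacing $K$ by $K^{1/2}$ in (4.1) gives $M^{1/2}$.

We therefore store $h+r\le2h$ vectors, and one application costs $2(h+r)n+(h+r)^2$ multiplications. For $r=1$ these are the figures of AINV$\mathcal K$ in [6, Section 4.1]. The setup costs $O(h^3)$ operations on Lanczos data and $O(nh^2)$ in general.

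## 5 Relation with AINV$\mathcal K$ and *LMP*

With identity scaling, the AINV$\mathcal K$ preconditioner [6] is
$$M^\sharp(a,\delta)=I_n-R_+R_+^T+R_+\begin{pmatrix}\delta^2|T|&ae_h\\ae_h^T&1\end{pmatrix}^{-1}R_+^T,\qquad R_+=[R\mid u_{h+1}]. \tag{5.1}$$
By (3.2), with $\theta=1/\delta^2$,
$$M=M^\sharp(0,\delta)-u_{h+1}u_{h+1}^T+pp^T/\|p\| .$$
The two preconditioners differ by a matrix of rank at most two, and coincide when $\rho_{h+1}=0$.

The *LMP* matrix [10, 11] with identity first level is $\Pi\Pi^T+RT^{-1}R^T$. By (3.4), its remaining eigenvalues are those of $G^{-2}B$. When $A\succ0$, relation (3.9) shows that each $\mu_j$ is at most the corresponding *LMP* eigenvalue, and Theorem 3.3 *iv)* retains the interlacing property of [11].

For $h=1$, $\theta=1$ and $A\succ0$, (3.1) is the member of the Broyden family with weight $1/(1+\|Y\|/T)$ on the inverse BFGS update. This weight already occurs in the optimally conditioned self-scaling updates of Oren and Spedicato [13].

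### 5.1 An example of order five

The next example shows that the gain over [6, 10] is a property of the preconditioners, and cannot be recovered by a finer analysis of the earlier ones. For $0<c\le1/10$ let
$$A=\begin{pmatrix}c&1&0&0&0\\1&0&1&0&0\\0&1&0&1&0\\0&0&1&0&0\\0&0&0&0&1\end{pmatrix}.$$
Three Lanczos steps from $e_1$ give $R=[e_1\ e_2\ e_3]$, $u_4=e_4$, $\rho_4=1$ and $\det T=-c$.

**Proposition 5.1** *In this example $\kappa(A)<4$, and:*

*a) the polar preconditioner with $\theta=1$ has $\chi(MA)=\sqrt{2(1+c^2)}<1.43$;*

*b) every positive definite $M^\sharp(a,\delta)$ has $\chi(M^\sharp(a,\delta)A)\ge c^{-1/3}$, even if $a$, $\delta$ and the modulus depend on $c$;*

*c) the matrix preconditioned by LMP has $\chi=1/c$.*

**Proof:** At $c=0$ the singular values of $A$ take the values $1$ and $(\sqrt5\pm1)/2$. Each moves by at most $c$, so $\kappa(A)<4$.

Direct computation gives $p=(1/c,-1,-1/c,1,0)^T$, $Ap=-e_4/c$ and $\Pi\Pi^T=e_5e_5^T+pp^T$. For both preconditioners in *a)* and *c)*, the range of $R$ gives three eigenvalues of modulus $1$, and $e_5$ gives the eigenvalue $1$. The vector $p$ is a further eigenvector. Its eigenvalue is $p^TAp=-1/c$ for *LMP*, and $p^TAp/\|p\|=-1/\sqrt{2(1+c^2)}$ for (3.1).

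For *b)*, one eigenspace of the involution $J$ has dimension at least two. It contains some $x\ne0$ with $e_3^Tx=0$. Then
$$ARx=RTx=\pm R|T|x,\qquad (M^\sharp)^{-1}Rx=\delta^2R|T|x .$$
Hence $M^\sharp A$ has an eigenvalue $\pm\delta^{-2}$, in addition to the eigenvalue $1$ associated with $e_5$. Its smallest eigenvalue modulus is thus at most $\min\{1,\delta^{-2}\}\le(\delta^{-4})^{1/3}$.

The matrix inverted in (5.1) is positive definite, so its determinant is at most $\det(\delta^2|T|)=\delta^6c$. Since $\det A=1$, the product of the other three eigenvalue moduli is at least $\delta^{-4}/c$. The largest is therefore at least $(\delta^{-4}/c)^{1/3}$, which proves *b)*. □

**Remark 5.1** Our bounds concern $\chi(MA)$, and not the Euclidean condition number of the unsymmetric matrix $MA$. This restriction cannot be avoided. If $P\succ0$ and $PAR=R\Lambda$, then $Y^TPY=T\Lambda$ and $R^TP^{-1}R=T\Lambda^{-1}$. Multiplying the determinants gives
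$$\kappa(P)^h\ge\det(Y^TY)/(\det T)^2 .$$
Hence $\kappa(PA)\ge\kappa(P)/\kappa(A)$ is unbounded in the example above as $c\to0$, for every positive definite preconditioner which makes the range of $R$ invariant.

## 6 Consequences for sequences of linear systems

We now apply (3.7) to a sequence $Ax=b_i$ with arbitrary nonzero right-hand sides. Choose a target interval $[\alpha,\beta]\subset(0,\infty)$, a value $\theta\in[\alpha,\beta]$ and a margin $\gamma>1$. Set
$$\alpha'=\alpha/\gamma,\qquad\beta'=\gamma\beta,\qquad\chi'=\beta'/\alpha',$$
$$d_-(s)=\max\{0,\ln(\alpha/s)\},\qquad d_+(s)=\max\{0,\ln(s/\beta)\},\qquad\Phi_\pm=\sum_{j=1}^nd_\pm(\sigma_j).$$
Only the eigenvalues of $A$ with modulus outside $[\alpha,\beta]$ contribute to $\Phi_\pm$, and they do so logarithmically.

Starting from $D_1=I_n$, we perform the following steps for $i=1,2,\dots$

1. Set $\hat A_i=D_i^TAD_i$ and apply MINRES, from zero, to $\hat A_iy=D_i^Tb_i$. Stop at the first step $k_i$ at which the relative residual of this system is at most $\varepsilon_i\in(0,1)$. Return $x=D_iy$.
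2. Let $R_i$ contain the $k_i$ Lanczos vectors. Let $\mathcal O_i$ be the list of singular values of $\hat A_iR_i$ outside $[\alpha',\beta']$, and let $\nu_i$ be its length. If $\nu_i=0$, set $D_{i+1}=D_i$.
3. Otherwise, enlarge the span of the corresponding right singular vectors as in Lemma A.1, with $T=R_i^T\hat A_iR_i$. This gives a subspace $\mathcal S_i$ of dimension at most $2\nu_i$. Build $M_i$ by (3.1), for $\hat A_i$ and the subspace $R_i\mathcal S_i$, and set $D_{i+1}=D_iM_i^{1/2}$.

Steps 2 and 3 need no further products with $A$. If the subspace in Step 3 is all of $\mathbb R^n$, then $\Pi=0$ in (3.1) and (3.7) holds trivially.

Recycling for MINRES is studied in [8], and the selection of singular vectors for recycling in [2]. The telescoping argument below follows the potential function method of Byrd and Nocedal [5]. It is (3.7), valid for non-Krylov subspaces, that makes this method available for indefinite matrices.

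**Theorem 6.1 [Total Cost]** *Let $A$ be symmetric and nonsingular. The scheme above is well defined and, for any number of systems,*
$$\sum_i\nu_i\le\frac{\Phi_++\Phi_-}{\ln\gamma}, \tag{6.1}$$
$$\sum_i\max\Big\{0,\ k_i-2-\chi'\ln\frac2{\varepsilon_i}\Big\}\le\frac2{\ln\gamma}\Big[\Phi_++(1+\chi'\ln\chi')\,\Phi_-\Big]. \tag{6.2}$$
*Every $D_i$ is represented by at most $4(\Phi_++\Phi_-)/\ln\gamma$ vectors of length $n$, together with the small matrices in (4.1).*

**Proof:** By Lemma A.2, $R_i^T\hat A_iR_i$ is nonsingular. By Lemma A.1, so is the projected matrix used in Step 3. Thus the scheme is well defined.

The subspace $\mathcal S_i$ contains the selected eigenvectors of $R_i^T\hat A_i^2R_i$. The members of $\mathcal O_i$ therefore occur among the singular values of $\hat A_i$ restricted to $R_i\mathcal S_i$.

The functions $t\mapsto d_\pm(\mathrm e^t)$ are convex and nonnegative, and vanish at $\ln\theta$. Moreover, $\hat A_{i+1}=M_i^{1/2}\hat A_iM_i^{1/2}$ is similar to $M_i\hat A_i$. Hence (3.7) gives
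$$\sum_jd_\pm\big(\sigma_j(\hat A_{i+1})\big)\le\sum_jd_\pm\big(\sigma_j(\hat A_i)\big)-\sum_{s\in\mathcal O_i}d_\pm(s),$$
which is also true when $\nu_i=0$. Summing over $i$,
$$\sum_i\sum_{s\in\mathcal O_i}d_\pm(s)\le\Phi_\pm . \tag{6.3}$$
Every $s\in\mathcal O_i$ satisfies $d_+(s)+d_-(s)>\ln\gamma$, which proves (6.1). By Section 4.1, the $i$-th update stores at most $4\nu_i$ vectors, which gives the storage bound.

If $s<\alpha'$, then $d_-(s)>\ln\gamma$, so that
$$\ln\frac{\beta'}s=\ln\frac{\gamma\beta}\alpha+d_-(s)\le\frac{\ln\chi'}{\ln\gamma}\,d_-(s).$$
Lemma A.2 now yields
$$k_i-2-\chi'\ln\frac2{\varepsilon_i}\le2\nu_i+\frac{2\chi'\ln\chi'}{\ln\gamma}\sum_{s\in\mathcal O_i}d_-(s).$$
The right-hand side is nonnegative. Summing and using (6.1) and (6.3) gives (6.2). □

The quantity $2+\chi'\ln(2/\varepsilon_i)$ is the classical MINRES bound for an indefinite matrix with condition number $\chi'$. Thus the outlying eigenvalues, large or close to zero, cause a total delay which is bounded independently of the number of systems. No approximate eigenvector is assumed to converge.

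The tolerances refer to the preconditioned residual norm, as is usual for MINRES. A Euclidean reduction by $\varepsilon$ is ensured by taking $\varepsilon_i=\varepsilon/\kappa(D_i)$. The Lanczos vectors of the current run are needed as temporary workspace.

## 7 Conclusions

Taking the polar factor of the *LMP* projector gives a positive definite preconditioner for symmetric indefinite systems, on any subspace with nonsingular projected matrix. It assigns the optimal number $h$ of eigenvalues and keeps the moduli of the others within the singular value range of $A$. It also satisfies the log-majorization inequality (3.7), which accumulates over repeated updates. On Lanczos data its storage and application cost are those of AINV$\mathcal K$.

The analysis is in exact arithmetic, and we report no numerical experiments. By Remark 5.1, $M$ itself is ill conditioned when $T$ is nearly singular relative to $Y$. The effect of rounding errors in that regime, and an analogue of Theorem 6.1 for varying matrices, are not addressed here.

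## A Appendix

**Proof of Theorem 3.1.** We use Lemma 3.2, whose proof does not depend on this theorem. Item *a)* follows from (3.4). Item *b)* follows from (3.5), since $J^2=I_h$ and $J$ is similar to $|T|^{-1/2}T|T|^{-1/2}$, which has the inertia of $T$.

For *c)*, consider the vectors $x\in\mathbb R^h$ with $ET^{-1}x=0$ and $E|T|^{-1}x=0$. They form a subspace of dimension at least $h-2r$. If $T$ is definite, the two conditions coincide and the dimension is at least $h-r$.

The first condition gives $Rx=ART^{-1}x$, so $MRx=\theta R|T|^{-1}x$ by *b)*. The second gives $AMRx=\theta RT|T|^{-1}x=\theta RJx$, because the spectral modulus commutes with $T$. Therefore
$$(MA)(MA)^TRx=\theta MARJx=\theta^2Rx,$$
which proves *c)*.

For *d)*, let $U$ be as in Section 4.1. Since $R^TE=0$, the matrix $\mathcal P=I_n-RR^T-UU^T$ is an orthogonal projector. Set $W=U-RT^{-1}E^TU$, which has full column rank because $U^TW=I_r$. Then
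$$\Pi=I_n-RR^T-RT^{-1}E^T=\mathcal P+WU^T,\qquad\mathcal PU=\mathcal PW=0 .$$
It follows that
$$\Pi\Pi^T=\mathcal P+WW^T,\qquad(\Pi\Pi^T)^{1/2}=\mathcal P+W(W^TW)^{-1/2}W^T. \tag{A.1}$$
On Lanczos data with $\rho_{h+1}\neq0$ we can take $U=u_{h+1}$, so that $W=p$ and (3.2) follows. If $\rho_{h+1}=0$, then $\Pi=I_n-RR^T$ and $p=u_{h+1}$, so (3.2) holds as well. □

**Lemma A.1** *Let $T$ be symmetric and nonsingular, and let $\mathcal U$ be a subspace of dimension $\nu$. Set $\mathcal U_0=\{u\in\mathcal U:Tu\perp\mathcal U\}$ and $\mathcal S=\mathcal U+T\mathcal U_0$. Then $\dim\mathcal S\le2\nu$, and the compression of $T$ to $\mathcal S$ is nonsingular.*

**Proof:** The dimension bound is clear. Suppose $x=u+Tw$, with $u\in\mathcal U$ and $w\in\mathcal U_0$, satisfies $Tx\perp\mathcal S$. Then $0=w^TTx=\|Tw\|^2$, so $x=u$, and hence $x\in\mathcal U_0$. Thus $Tx$ belongs to $\mathcal S$ and is orthogonal to it. It follows that $x=0$. □

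The next lemma adapts the classical polynomial argument for outlying eigenvalues [3], so that only singular values observed during the run appear in the bound.

**Lemma A.2** *Let $A$ be symmetric and nonsingular, and let $b\ne0$. Suppose MINRES, started from zero, first reaches a relative residual at most $\varepsilon\in(0,1)$ at step $k$. Let $R$ contain the $k$ Lanczos vectors, and let $s_j$ be the singular values of $AR$. Let $0<\alpha'<\beta'$ and $\chi'=\beta'/\alpha'$, and suppose that $\nu$ of the $s_j$ lie outside $[\alpha',\beta']$. Then $R^TAR$ is nonsingular, and*
$$k\le2+2\nu+\chi'\ln\frac2\varepsilon+2\chi'\sum_{s_j<\alpha'}\ln\frac{\beta'}{s_j}. \tag{A.2}$$

**Proof:** Let $\mathcal K_j=\operatorname{span}\{b,\dots,A^{j-1}b\}$. The residual strictly decreases at step $k$, so $\dim\mathcal K_k=k$ and $R^TAR$ is irreducible tridiagonal. A null vector $x\neq0$ of this matrix would have a nonzero last entry. Then $z=Rx$ would satisfy $\mathcal K_k=\mathcal K_{k-1}+\operatorname{span}\{z\}$ and $Az\perp\mathcal K_k$. Since $\mathcal K_k$ contains $b$ and $A\mathcal K_{k-1}$, the residual could not decrease at step $k$. Hence $R^TAR$ is nonsingular.

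Let $\ell=\lceil k/2\rceil$. If $\ell-1<\nu$, then $k\le2\nu$ and (A.2) holds. Otherwise set $d=\ell-1-\nu\ge0$. Let $H$ be the compression of $A^2$ to
$$\operatorname{span}\{b,A^2b,\dots,A^{2\ell-2}b\}\subseteq\mathcal K_k,$$
and write its eigenvalues as $t_1^2,\dots,t_\ell^2$, with $t_j>0$. For a polynomial $q$ of degree at most $\ell-1$ we have $q(A^2)b=q(H)b$. If $q(0)=1$, this is the residual of a vector in $\mathcal K_{2\ell-2}\subseteq\mathcal K_{k-1}$. Therefore
$$\varepsilon<\max_j|q(t_j^2)|. \tag{A.3}$$

The compression of $A^2$ to $\mathcal K_k$ has eigenvalues $s_j^2$. By Cauchy interlacing, at most $\nu$ of the $t_j$ lie outside $[\alpha',\beta']$, and
$$\prod_{t_j<\alpha'}\frac{\beta'}{t_j}\le\prod_{s_j<\alpha'}\frac{\beta'}{s_j}.$$

Let $q_0$ be the Chebyshev polynomial of degree $d$ for $[\alpha'^2,\beta'^2]$, normalized by $q_0(0)=1$. On this interval,
$$|q_0|\le2\Big(\frac{\chi'-1}{\chi'+1}\Big)^d\le2\mathrm e^{-2d/\chi'} .$$
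In (A.3) take
$$q(x)=q_0(x)\prod_{t_j\notin[\alpha',\beta']}\big(1-x/t_j^2\big).$$
This polynomial vanishes at every outlying $t_j^2$. On $[\alpha'^2,\beta'^2]$, a factor with $t_j>\beta'$ has modulus at most $1$, and a factor with $t_j<\alpha'$ has modulus at most $(\beta'/t_j)^2$. Hence
$$\varepsilon<2\mathrm e^{-2d/\chi'}\prod_{s_j<\alpha'}(\beta'/s_j)^2 .$$
Taking logarithms and using $k\le2\ell=2d+2+2\nu$ gives (A.2). □
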